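\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cO}{\mathcal O}
\newcommand{\ii}{\mathrm i}
\newcommand{\bA}{\mathbf A}
\newcommand{\bK}{\mathbf K}
\newcommand{\bk}{\mathbf k}
\newcommand{\by}{\mathbf y}
\newcommand{\bPhi}{\boldsymbol\Phi}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Exact Gaussian Process Regression with Mat\'ern Correlations:\\ Faster Algorithms and the Limits of Kernel Packets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
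Chen, Ding and Tuo showed that one-dimensional Gaussian process regression with a Mat\'ern correlation of half-integer smoothness $\nu$ can be done exactly with $\cO(\nu^3n)$ operations and $\cO(\nu n)$ storage. Their method uses compactly supported functions called kernel packets. We reduce the cost to $\cO(\nu^{1.172}n+\nu^{2.251})$ operations and $\cO(n+\nu^2)$ storage, for arbitrary input points, with or without noise. The exponent $1.172$ is below the value $5/4$ that general rank-structured solvers reach with the fastest known matrix multiplication. We also compute all kernel packet coefficients in the optimal time $\cO(\nu n)$. Two converse theorems determine the scope of such results. If $\nu$ is not a half-integer, every exact algorithm needs $\Omega(n^2)$ operations. And a continuous stationary correlation on the line that vanishes at infinity has kernel packets at generic points if and only if it has a rational spectral density.
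\end{abstract}

\section{Introduction}

Gaussian process (GP) regression is a standard way to interpolate or smooth data while quantifying uncertainty. Its cost comes from solving a linear system with a dense $n\times n$ correlation matrix and computing the determinant of that matrix. Most scalable methods replace the matrix by an approximation.

\citet{CDT} found an exact method for one-dimensional Mat\'ern correlations with half-integer smoothness $\nu$. They proved that any $2\nu+2$ translates of such a correlation have a compactly supported linear combination, which they named a \emph{kernel packet} (KP). A basis of KPs factors the correlation matrix into banded matrices, and regression then takes $\cO(\nu^3n)$ time and $\cO(\nu n)$ storage. They also showed that the Gaussian correlation and the remaining Mat\'ern correlations have no KPs.

The dependence on $n$ is optimal. What can be improved is the dependence on $\nu$ and our knowledge of which correlations can be treated. This article proves the following.
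\begin{itemize}
\item Exact regression, including the log-likelihood, takes $\cO(\nu^{1.172}n+\nu^{2.251})$ time and $\cO(n+\nu^2)$ storage. Without fast matrix multiplication, the time is $\cO(\nu^{3/2}n\log^2\nu+\nu^3)$. This is our main result, Theorem~\ref{thm:main}.
\item The coefficients of the KP basis can be found in $\cO(\nu n)$ time, which is proportional to their number. The entire banded factorization takes $\cO(\nu n\log^2\nu)$ time (Theorem~\ref{thm:factor}).
\item The half-integer hypothesis is necessary, whatever the method. For every other $\nu$, an exact algorithm needs at least $n(n-1)/6$ evaluations of special functions, even for a single prediction (Theorem~\ref{thm:lower}).
\item Among continuous stationary correlations that vanish at infinity, KPs exist at generic points of the line exactly for the rational spectral densities. In higher dimensions, compact support at generic points is possible only if the correlation itself has compact support (Theorem~\ref{thm:class}).
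\end{itemize}
These are statements about exact arithmetic. We make no claim about floating-point stability.

Section~\ref{sec:review} fixes the setting and Section~\ref{sec:compare} discusses earlier work. Section~\ref{sec:theory} develops the theory of KPs, Section~\ref{sec:alg} gives the algorithms and the lower bound, and Section~\ref{sec:conc} concludes. Appendix~\ref{app:tools} states the results we quote, and Appendix~\ref{app:proofs} contains the proofs.

\subsection{A Review of GP Regression}\label{sec:review}

We write a stationary correlation as a function $K$ of the difference of its arguments. The Mat\'ern correlation with smoothness $\nu>0$ and inverse range $c>0$ is
\begin{equation}\label{eq:matern}
K(t)=\frac{2^{1-\nu}}{\Gamma(\nu)}(c|t|)^\nu K_\nu(c|t|),
\end{equation}
where $K_\nu$ is the modified Bessel function. If $m:=\nu+1/2$ is an integer, its spectral density is proportional to $(c^2+\xi^2)^{-m}$, and
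\begin{equation}\label{eq:poly}
K(t)=P(|t|)e^{-c|t|},\qquad
P(t)=\frac{(m-1)!}{(2m-2)!}\sum_{j=0}^{m-1}\frac{(m-1+j)!}{j!\,(m-1-j)!}(2ct)^{m-1-j}.
\end{equation}
The coefficients of $P$ can be computed in $\cO(m)$ operations.

Let $\by\in\R^n$ be observed at sorted points $x_1<\dots<x_n$, with noise variance $\eta\ge0$. We take the prior mean to be zero and the prior variance to be one. Put $\bK=[K(x_i-x_j)]$, $\Sigma=\bK+\eta I$ and $\bk=[K(x_i-x^*)]$. The posterior mean and variance at $x^*$, and the log-likelihood up to a constant, are
\begin{equation}\label{eq:gp}
\bk^T\Sigma^{-1}\by,\qquad 1-\bk^T\Sigma^{-1}\bk,\qquad
-\tfrac12\bigl(\log\det\Sigma+\by^T\Sigma^{-1}\by\bigr).
\end{equation}

As in \citet{CDT}, time is the number of exact operations on real numbers, and storage is the number of reals kept in memory. Our algorithms use arithmetic, real constants, sign tests, $\exp$ and $\log$. Implied constants do not depend on $m,n,c,\eta$ or the data, and a logarithm in a cost bound is read as being at least $1$. Throughout, $\omega\le3$ is any fixed number larger than the exponent of square matrix multiplication. By \citet{OpenAI}, every $\omega>9/4$ qualifies.

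\subsection{Comparisons with Existing Methods}\label{sec:compare}

Table~\ref{tab} lists exact methods for half-integer $\nu$ and arbitrary input points.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
Method & Time & Storage\\\hline
Kernel packets \citep{CDT} & $\cO(\nu^3n)$ & $\cO(\nu n)$\\
Standard Kalman filter and smoother & $\cO(\nu^3n)$ & $\cO(\nu^2n)$\\
Semiseparable Cholesky factorization & $\cO(\nu^2n)$ & $\cO(\nu n)$\\
Theorem~\ref{thm:main}, classical matrix products & $\cO(\nu^{3/2}n\log^2\nu+\nu^3)$ & $\cO(n+\nu^2)$\\\hline
Quasiseparable solver, fast matrix products$^*$ & $\cO(\nu^{5/4+\epsilon}n)$ & $\cO(\nu n)$\\
Theorem~\ref{thm:main}, fast matrix products & $\cO(\nu^{1.172}n+\nu^{2.251})$ & $\cO(n+\nu^2)$\\\hline
\end{tabular}
\caption{Cost of exact regression. $^*$Logarithmic factors in $n$ are omitted.}\label{tab}
\end{table}

\noindent\textbf{Kernel packets}: \citet{CDT} solve one linear system of order about $2\nu$ for each KP. For equally spaced points their total cost drops to $\cO(\nu^2n)$. KP coefficients are generalized divided differences, so the recurrence of \citet{Muhlbach} yields them in $\cO(\nu^2n)$ time for arbitrary points. \citet{DTZ} construct KPs for processes defined by stochastic differential equations, and for sums and products of their kernels. On a uniform grid, \citet{Unser} constructs compactly supported splines for all rational transfer functions. The existence half of Theorem~\ref{thm:class} is therefore essentially known, and our contribution there is the converse.

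\medskip\noindent\textbf{State space and rank-structured methods}: Kalman filtering applies to half-integer Mat\'ern processes \citep{HS}. The underlying fact is that the off-diagonal blocks of $\Sigma$ have rank at most $m$; see \citet{Paltorp} for a recent study of this structure. Cholesky algorithms for semiseparable matrices take $\cO(m^2n)$ time \citep{celerite,AC}. With fast matrix multiplication, \citet{PS} solve quasiseparable systems in $\cO(m^{\omega-1}n\log^2(n/m))$ time. This is the best dependence on $m$ that we know of in the literature. Using square matrix products alone, Theorem~\ref{thm:main} replaces the exponent $\omega-1$ by $2-1/(\omega-1)$, which is smaller for every $\omega>2$. The improvement thus does not depend on any particular bound for $\omega$.

\medskip\noindent\textbf{Related techniques}: Writing a semiseparable operator as a triangular operator plus one of finite rank is classical \citep{GK,GM}. So is the blockwise use of fast convolution in triangular systems \citep{HLS}. We combine these ideas with the polynomial structure in \eqref{eq:poly}. Our recurrence for KPs is in the spirit of updating schemes for rational interpolation \citep{VBB}, and we accelerate it as \citet{DHR} accelerate three-term recurrences. The lower bound uses the transcendence degree method of algebraic complexity \citep[Chapter~5]{BCS} and an argument of Goursat--Kolchin--Ribet type \citep{Kolchin,Katz}.

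\section{Theory of Kernel Packets}\label{sec:theory}

\subsection{Definition and Existence of Kernel Packets}

A \emph{design of size $k$} is a $k$-tuple of distinct points of $\R^d$, listed in increasing order when $d=1$. The words ``almost every'' refer to Lebesgue measure on $\R^{dk}$.

\begin{definition}[\citealp{CDT}]
For $d=1$, a design $a_1<\dots<a_k$ \emph{carries a KP} if some non-zero function $\phi=\sum_jA_jK(\cdot-a_j)$ has support $[a_1,a_k]$.
\end{definition}

The next theorem identifies the correlations for which this happens at generic points.

\begin{theorem}\label{thm:class}
Let $K$ be a continuous, real, stationary correlation on $\R^d$ with $K(x)\to0$ as $|x|\to\infty$.
\begin{enumerate}
\item Let $d=1$, and let $K$ have a rational spectral density whose denominator, in lowest terms, has degree $2m$. Then almost every design of size $2m+1$ carries a KP, unique up to a scalar. Almost every smaller design carries none.
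\item Let $d=1$, and suppose that $K$ does not have a rational spectral density. Then, for every $k$, almost every design of size $k$ carries no KP.
\item Let $d\ge2$, and suppose that $K$ is not compactly supported. Then, for every $k$ and almost every design of size $k$, no non-zero function $\sum_jA_jK(\cdot-a_j)$ has compact support.
\end{enumerate}
\end{theorem}

\begin{remark}
The exceptional null sets are needed. The correlation $e^{-|t|}e^{-\sin^2\pi t}$ does not have a rational spectral density. Yet it has a KP on $\{-1,0,1\}$, namely the KP of $e^{-|t|}$ times the periodic factor. For $d\ge2$, grids are exceptional for product Mat\'ern correlations \citep{CDT}.
\end{remark}

\subsection{A Recurrence for the Kernel Packet Basis}

From here until Section~\ref{sec:lower}, $K$ is given by \eqref{eq:poly} and $n\ge2m+1$. For integers $p,q\ge0$, let
\[
E_{p,q}=\operatorname{span}\bigl(\{x^le^{cx}:0\le l<p\}\cup\{x^le^{-cx}:0\le l<q\}\bigr).
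\]
For a finite set $X\subset\R$ and $w\in\R^X$, write $\ip wf=\sum_{x\in X}w(x)f(x)$, and define
\[
N_{p,q}(X)=\{w\in\R^X:\ip wf=0\text{ for all }f\in E_{p,q}\}.
\]
Vectors are extended by zero to larger sets. If $|X|\ge p+q$, this space has dimension $|X|-p-q$ (Lemma~\ref{lem:zeros}).

In this notation, the KP basis of \citet{CDT} is $\phi_j=\sum_l\bA_{lj}K(\cdot-x_l)$, where column $j$ of $\bA$ is any vector that spans
\begin{equation}\label{eq:columns}
\begin{cases}
N_{m,j-1}(\{x_1,\dots,x_{j+m}\}), & j\le m\quad\text{(left-sided KPs)},\\
N_{m,m}(\{x_{j-m},\dots,x_{j+m}\}), & m<j\le n-m\quad\text{(KPs)},\\
N_{n-j,m}(\{x_{j-m},\dots,x_n\}), & j>n-m\quad\text{(right-sided KPs)}.
\end{cases}
\end{equation}
They prove that $\bA$ is invertible, and that $\bPhi=\bK\bA=[\phi_j(x_l)]$ has $\phi_j(x_l)=0$ for $|l-j|\ge m$.

Neighboring columns solve almost the same equations. The following theorem lets us pass from one to the next while remembering only two vectors.

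\begin{theorem}\label{thm:step}
Let $|X|=p+q+2$, let $(u,v)$ be a basis of $N_{p,q}(X)$, and let $t\notin X$. Put $h(x)=\sinh(c(t-x))/(t-x)$ and $D=\ip vh\,u-\ip uh\,v$, and define
\begin{equation}\label{eq:step}
A(x)=\frac{D(x)}{t-x}\quad(x\in X),\qquad A(t)=-\sum_{x\in X}A(x)\cosh(c(t-x)).
\end{equation}
Then $A$ spans $N_{p+1,q+1}(X\cup\{t\})$, and $(u,v,A)$ is a basis of $N_{p,q}(X\cup\{t\})$.
\end{theorem}

\section{Exact Algorithms}\label{sec:alg}

\subsection{The Kernel Packet Factorization}\label{sec:factor}

Start with $X=\{x_1,x_2\}$, $p=q=0$, and the standard basis $(u,v)$ of $\R^X$. For $i=3,\dots,n$, step $i$ first computes the vector $A^{(i)}$ of \eqref{eq:step} with $t=x_i$, and adds $x_i$ to $X$. It then replaces $(u,v)$ by a basis of the subspace of $\operatorname{span}(u,v,A^{(i)})$ defined by one linear condition on its elements $w$:
\begin{enumerate}
\item if $p<m-1$, require $\ip w{x^pe^{cx}}=0$, and increase $p$ by one;
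\item otherwise, if $q<m-1$, require $\ip w{x^qe^{-cx}}=0$, and increase $q$ by one;
\item otherwise, require $w(\min X)=0$, and delete $\min X$ from $X$.
\end{enumerate}

\begin{theorem}\label{thm:factor}
For $m+2\le i\le n$, the vector $A^{(i)}$ is column $i-m$ of $\bA$. The whole matrix $\bA$ can be computed in $\cO(mn)$ time, and $\bPhi$ in $\cO(mn\log^2m)$ time, with $\cO(mn)$ storage.
\end{theorem}

The matrix $\bA$ has $(2m+1)n-m(m+1)\ge mn$ non-zero entries. Hence the first bound is optimal, and the cost of the full factorization is optimal up to the factor $\log^2m$.

\subsection{One-dimensional GP Regression with Noiseless or Noisy Data}\label{sec:reg}

After Theorem~\ref{thm:factor}, the expensive part of KP regression is the banded solve. A general banded solver does not use the polynomial structure of \eqref{eq:poly}. We obtain a faster method from a different decomposition of $\Sigma$.

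Call $\beta\in[1/2,1)$ \emph{feasible} if, for $s=\lceil m^\beta\rceil$, an $s\times s$ matrix can be multiplied by an $s\times m$ matrix in $\cO(m^2)$ operations. Classical multiplication makes $\beta=1/2$ feasible. Cutting the second factor into squares makes $\beta=1/(\omega-1)$ feasible.

\begin{theorem}[Main theorem]\label{thm:main}
Let $\nu=m-1/2$ with $m$ a positive integer, let $n\ge2m+1$ and $\eta\ge0$, and let $\beta$ be feasible. For all $x_1<\dots<x_n$ and $\by\in\R^n$, a deterministic algorithm computes $\Sigma^{-1}\by$ and $\log\det\Sigma$ exactly with
\[
\cO\bigl(m^{2-\beta}n\log^2m+m^\omega\bigr)\ \text{time}\qquad\text{and}\qquad\cO(n+m^2)\ \text{storage}.
\]
Every $\beta\in[1/2,\,2\sqrt2-2)$ is feasible. In particular, the time is $\cO(\nu^{1.172}n+\nu^{2.251})$, which is $\cO(\nu^{1.172}n)$ when $n\ge\nu^{1.08}$.

Afterwards, within the same storage, the posterior mean at a new point takes $\cO(m\log^2m+\log n)$ time. A further right-hand side, and hence a posterior variance, takes $\cO(m^{1/2}n\log^2m+m^2)$ time. All these bounds include the cost of evaluating $K$.
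\end{theorem}

We now describe the algorithm. The difference of the two analytic branches of $K$ is
\[
G(t)=P(t)e^{-ct}-P(-t)e^{ct},
\]
so that
\begin{equation}\label{eq:branch}
K(t)=P(-t)e^{ct}+G(t)\,\mathbf 1_{\{t>0\}}.
\end{equation}
For $z\in\R^n$ and an index set $J$, define two polynomials of degree less than $m$:
\[
p^+_{J,z}(x)=\sum_{j\in J}z_je^{cx_j}P(x-x_j),\qquad
p^-_{J,z}(x)=\sum_{j\in J}z_je^{-cx_j}P(x_j-x).
\]
They summarize the effect of the points in $J$, because
\begin{equation}\label{eq:summary}
\sum_{j\in J}G(x-x_j)z_j=e^{-cx}p^+_{J,z}(x)-e^{cx}p^-_{J,z}(x).
\end{equation}

If $\eta>0$, let $t_i=x_i$. If $\eta=0$, let $t_i=x_{i+1}$ for $i<n$, and $t_n=x_1$. Let $\Pi$ be the permutation matrix that maps $(x_i)$ to $(t_i)$. Let $T$ be the lower triangular matrix with
\[
T_{ij}=G(t_i-x_j)\quad(j<i),\qquad
T_{ii}=\begin{cases}\eta,&\eta>0,\\ G(t_i-x_i),&\eta=0.\end{cases}
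\]
The shift of the rows in the noiseless case serves to make this diagonal non-zero. Let $U$ be the $n\times m$ matrix with entries $e^{ct_i}t_i^l$, $0\le l<m$. Let $V^T$ be the $m\times n$ matrix that maps $z$ to the coefficient vector of $p^-_{\{1,\dots,n\},z}$. If $\eta=0$, append the column $-e_n$ to $U$ and the row $e_n^TT$ to $V^T$, where $e_n$ is the last standard basis vector. None of these matrices is ever stored.

\begin{lemma}\label{lem:split}
The matrix $T$ is invertible, and $\Pi\Sigma=T+UV^T$. The matrix $S=I+V^TT^{-1}U$, of order at most $m+1$, is invertible, and
\begin{equation}\label{eq:woodbury}
\det\Sigma=|\det T\,\det S|,\qquad
\Sigma^{-1}\by=T^{-1}\bigl(\Pi\by-US^{-1}V^TT^{-1}\Pi\by\bigr).
\end{equation}
\end{lemma}

It remains to solve $TZ=B$ for a matrix $B$ with at most $m+1$ columns. We do this by a \emph{sweep} through consecutive blocks $J$ of at most $s$ indices. For each column $z$ of $Z$, we keep the polynomials $p^\pm_{L,z}$, where $L$ is the set of indices already processed. A block is processed as follows.
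\begin{enumerate}
\item Evaluate the stored polynomials at $t_i$, $i\in J$. By \eqref{eq:summary}, this gives $B_J-T_{JL}Z_L$.
\item Form $T_{JJ}$, and compute $Z_J=T_{JJ}^{-1}(B_J-T_{JL}Z_L)$.
\item For each column $z$, add $p^\pm_{J,z}$ to the stored polynomials.
\end{enumerate}
Steps 1 and 3 cost almost the same for every $s\le m$, so long blocks are preferable. Step 2 limits the length, and the definition of a feasible $\beta$ balances the two costs.

\subsection{Other Values of the Smoothness}\label{sec:lower}

The absence of KPs rules out only one method. We now rule out all of them, in a model stronger than the one used above. An \emph{exact algorithm} for sample size $n$ is a finite computation tree with inputs $x_1,\dots,x_n,x^*,\by$. Its nodes introduce real constants, perform arithmetic, test signs, or make \emph{calls}. A call evaluates a real-analytic function of one variable at a previously computed number. Every call may use a different function, such as $\exp$, $\log$, a power or a Bessel function.

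\begin{theorem}\label{thm:lower}
Fix $c>0$, $\eta\ge0$, and a smoothness $\nu>0$ that is not a half-integer. Suppose that an exact algorithm returns the log-likelihood, or the posterior mean at $x^*$, for all inputs in some non-empty open set. Then it makes at least $n(n-1)/6$ calls on some input. For the log-likelihood, the same holds for the Gaussian correlation $K(t)=e^{-ct^2}$.
\end{theorem}

The number of calls is sharp up to a constant factor, since $n(n+1)/2+1$ calls suffice to evaluate \eqref{eq:gp}. Together with Theorem~\ref{thm:main}, we obtain a dichotomy.

\begin{corollary}
For fixed $\nu>0$, one-dimensional Mat\'ern regression at arbitrary points has an exact algorithm with $o(n^2)$ operations if and only if $\nu$ is a half-integer.
\end{corollary}

\section{Conclusions and Discussion}\label{sec:conc}

We have lowered the exponent of $\nu$ in exact Mat\'ern regression to $1.172$, and constructed the KP basis in optimal time. We have also shown that half-integer smoothness is necessary for any exact subquadratic algorithm, and that a rational spectral density is necessary for KPs at generic points.

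Two questions remain. First, we do not know whether regression is possible in $\nu^{1+o(1)}n$ time, as the KP factorization is. Second, our bounds count operations and not bits. The function $G$ grows exponentially, and fast polynomial arithmetic can be ill-conditioned, so the sweep should not be expected to be accurate in fixed precision. We have run no numerical experiments, and a stable algorithm with the same cost would be of interest. Theorem~\ref{thm:lower} likewise concerns exact computation only. It does not restrict approximate methods or special designs such as uniform grids.

\appendix
\section{Results from the Literature}\label{app:tools}

\begin{lemma}[Polynomial arithmetic; \citealp{GG}, Chapters 8--10]\label{lem:fft}
For real polynomials of degree $\cO(m)$, multiplication and power series division to $\cO(m)$ terms take $\cO(m\log m)$ operations. Evaluation at $\cO(m)$ points, and bringing a sum of $\cO(m)$ fractions of degree at most one to a common denominator, take $\cO(m\log^2m)$ operations.
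\end{lemma}

A \emph{linear program} here means a straight-line program that only adds values and multiplies them by numbers independent of its input. The algorithms of Lemma~\ref{lem:fft} for multiplying by a fixed polynomial, and for evaluating at fixed points, are linear programs.

\begin{lemma}[Transposition principle; \citealp{BCS}, Chapter 13]\label{lem:transpose}
Reversing a linear program of length $\ell$ for an $a\times b$ matrix gives one of length $\cO(\ell+a+b)$ for its transpose.
\end{lemma}

\begin{lemma}[Matrix arithmetic]\label{lem:mm}\leavevmode
\begin{enumerate}
\item Recursive block elimination gives the inverse and determinant of a positive definite, or invertible triangular, $N\times N$ matrix in $\cO(N^\tau)$ operations, whenever $\tau>2$ and $N\times N$ products take $\cO(N^\tau)$ operations \citep{Strassen}. For $\tau=\omega$, the products can use recursion on a fixed bilinear algorithm, and the storage is then $\cO(N^2)$.
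\item For $\kappa\ge1$ and $\epsilon>0$, a matrix product with dimensions $N,N,\lceil N^\kappa\rceil$, in any order, takes $\cO(N^{1+\kappa+1/(4\kappa)+\epsilon})$ operations \citep[Corollary~1.2]{Uzn}. The case $\kappa=1$ is due to \citet{OpenAI}.
\end{enumerate}
\end{lemma}

Part 2 is stated over $\C$ in the cited papers. Real arithmetic simulates complex arithmetic with constant overhead.

\begin{lemma}[Entire functions; \citealp{Boas,Malgrange,Nikolskii}]\label{lem:entire}\leavevmode
\begin{enumerate}
\item If a quotient of two entire functions of exponential type on $\C^d$ is entire, then it is of exponential type.
\item An entire function of exponential type that is integrable on $\R^d$ has a compactly supported Fourier transform.
\item If $\phi\ne0$ is continuous and compactly supported on $\R$, then
\[
\limsup_{y\to+\infty}\ y^{-1}\log\Bigl|\int\phi(x)e^{-xy}\,dx\Bigr|=-\min\operatorname{supp}\phi.
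\]
\end{enumerate}
\end{lemma}

\begin{lemma}[\citealp{Kolchin}]\label{lem:kolchin}
If $\nu-1/2\notin\mathbb Z$, the differential Galois group of Bessel's equation of order $\nu$ over $\C(t)$ is $\SL_2(\C)$.
\end{lemma}

We also use two basic facts of differential Galois theory \citep{vdPS}. The Galois group of a Picard--Vessiot extension maps onto that of any Picard--Vessiot subextension. Analytic continuation of solutions along a loop that avoids the singular points defines an element of the Galois group.

\section{Technical Proofs}\label{app:proofs}

\subsection{Algebraic Properties}

The first lemma is classical. \citet{CDT} use a version without multiplicities.

\begin{lemma}\label{lem:zeros}
A non-zero $f\in E_{p,q}$ has at most $p+q-1$ real zeros, counted with multiplicity. Consequently $\dim N_{p,q}(X)=|X|-p-q$ when $|X|\ge p+q$, and every non-zero element of $N_{p,q}(X)$ has at least $p+q+1$ non-zero entries.
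\end{lemma}

\begin{proof}
Write $e^{cx}f=f_1e^{2cx}+f_2$ with polynomials of degrees less than $p$ and $q$. If $f_1=0$, the bound is clear. Otherwise the $q$th derivative of $e^{cx}f$ is $e^{2cx}$ times a non-zero polynomial of degree less than $p$. It has at most $p-1$ zeros, and Rolle's theorem gives the bound. Hence the restriction of $E_{p,q}$ to any set of at least $p+q$ points is injective, which gives the dimension. In particular $N_{p,q}(X')=\{0\}$ when $|X'|=p+q$, which gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:step}]
Let $f\in E_{p+1,q+1}$. Dividing its two polynomial coefficients by $t-x$, we can write
\[
f(x)=\alpha_1\cosh(c(t-x))+\alpha_2\sinh(c(t-x))+(t-x)g(x),\qquad g\in E_{p,q}.
\]
The choice of $A(t)$ makes $A$ annihilate the first term. Therefore $\ip Af=\alpha_2\ip Dh+\ip Dg$. Here $\ip Dh=0$ by the definition of $D$, and $\ip Dg=0$ because $D\in N_{p,q}(X)$. So $A\in N_{p+1,q+1}(X\cup\{t\})$.

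Suppose that $D=0$. Then $\ip uh=\ip vh=0$, so $h$ agrees on $X$ with some $g\in E_{p,q}$. The function $\sinh(c(t-x))-(t-x)g(x)$ lies in $E_{p+1,q+1}$ and vanishes at the $p+q+3$ points of $X\cup\{t\}$. It is not the zero function, because the polynomial multiplying $e^{cx}$ does not vanish at $t$. This contradicts Lemma~\ref{lem:zeros}.

Thus $A\neq0$. By Lemma~\ref{lem:zeros}, it spans $N_{p+1,q+1}(X\cup\{t\})$, and $A(t)\ne0$. As $u(t)=v(t)=0$, the vectors $u,v,A$ are independent in the three-dimensional space $N_{p,q}(X\cup\{t\})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
The spectral density of $K$ has a finite moment of order $2m-2$, so $K\in C^{2m-2}(\R)$. By \eqref{eq:branch}, $G$ has a zero of multiplicity at least $2m-1$ at the origin. Since $G$ is a non-zero element of $E_{m,m}$, Lemma~\ref{lem:zeros} shows that it has no other real zero. Hence the diagonal entries of $T$ are non-zero.

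Before the extra row and column are appended, $(UV^T)_{ij}=P(x_j-t_i)e^{c(t_i-x_j)}$. This is the first term of \eqref{eq:branch} at $t_i-x_j$. If $\eta>0$, the second term together with $\eta I$ is $T$. If $\eta=0$, then $(\Pi\Sigma)_{ij}=K(t_i-x_j)$. For $i<n$ we have $t_i>x_j$ exactly when $j\le i$, whereas $t_n>x_j$ never holds. So the second term is $T-e_ne_n^TT$, and the appended row and column supply $-e_ne_n^TT$. In both cases $\Pi\Sigma=T+UV^T$.

It follows that $\det(\Pi\Sigma)=\det T\det S$. As $\Sigma$ is positive definite, $S$ is invertible and the first formula in \eqref{eq:woodbury} holds. The second is the Woodbury identity.
\end{proof}

\subsection{Operation Counts}

All exponentials and hyperbolic functions needed below are obtained by arithmetic from the numbers $e^{cx_j}$ and $e^{cx^*}$. By Lemma~\ref{lem:fft}, applied to batches of $m$ arguments, any $N$ values of $K$ or $G$ at differences of these points cost $\cO((N+m)\log^2m)$ operations.

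\begin{lemma}\label{lem:shifts}
If $|J|\le m$, the coefficients of $p^\pm_{J,z}$ can be computed in $\cO(m\log^2m)$ operations.
\end{lemma}

\begin{proof}
Both polynomials have the form $\sum_{j\in J}w_jR(x-x_j)$, where $R(x)=\sum_{l<m}R_lx^l$ is $P(x)$ or $P(-x)$. The numbers $\pi_l=\sum_jw_j(-x_j)^l$, $l<m$, are the first Taylor coefficients of $\sum_jw_j/(1+x_j\zeta)$. Lemma~\ref{lem:fft} computes them within the stated cost. The coefficient of $x^a$ in the required sum is
\[
\frac1{a!}\sum_{l=0}^{m-1-a}(a+l)!\,R_{a+l}\,\frac{\pi_l}{l!}.
\]
One polynomial product gives these sums for all $a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Cost of a sweep.} Let $B$ have $r$ columns, and let $s\le m$. There are $\cO(n/s)$ blocks. In each block, Steps 1 and 3 cost $\cO(rm\log^2m)$, by Lemmas~\ref{lem:fft} and~\ref{lem:shifts}. Forming $T_{JJ}$ costs $\cO((s^2+m)\log^2m)$. At the end of the sweep, the coefficients of the stored polynomials $p^-$ are the first $m$ rows of $V^TT^{-1}B$. If $\eta=0$, the remaining row is $e_n^TB$. So a sweep yields $V^TT^{-1}B$ even if each $Z_J$ is discarded after use.

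\emph{Computing $S$.} Take $B=U$, so that $r\le m+1$, and take $s=\lceil m^\beta\rceil$. The rows $U_J$ are generated when needed, in $\cO(sm)$ operations. Feasibility implies that $N\times N$ products take $\cO(N^{2/\beta})$ operations. By Lemma~\ref{lem:mm}(1), inverting $T_{JJ}$ therefore costs $\cO(s^{2/\beta})=\cO(m^2)$. The product in Step 2 costs $\cO(m^2)$ by feasibility. Each block thus costs $\cO(m^2\log^2m)$, and we obtain $S$ in $\cO(m^{2-\beta}n\log^2m)$ operations.

The stored polynomials and the current block occupy $\cO(m^2)$ storage. Each individual matrix or polynomial subroutine has $\cO(m^2)$ operations, and so needs only $\cO(m^2)$ workspace.

\emph{The determinant.} Apply Lemma~\ref{lem:mm}(1) to the positive definite matrix $S^TS$. This gives $S^{-1}=(S^TS)^{-1}S^T$ and $(\det S)^2$ in $\cO(m^\omega)$ time and $\cO(m^2)$ storage. Then
\[
\log\det\Sigma=\sum_{i=1}^n\log|T_{ii}|+\tfrac12\log\bigl((\det S)^2\bigr).
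\]

\emph{One right-hand side.} For $r=1$, take $s=\lceil m^{1/2}\rceil$ and use forward substitution in Step 2. A sweep then costs $\cO(m^{1/2}n\log^2m)$. The second formula in \eqref{eq:woodbury} requires two such sweeps, one product with $S^{-1}$, and one product with $U$. The last is the evaluation of a polynomial of degree less than $m$ at $n$ points, and costs $\cO(n\log^2m)$. The total is $\cO(m^{1/2}n\log^2m+m^2)$ time and $\cO(n+m^2)$ storage. For a posterior variance we use the right-hand side $\bk$, which costs $\cO(n\log^2m)$ to form.

\emph{The posterior mean.} Let $\alpha=\Sigma^{-1}\by$. Cut the indices into $\cO(n/m)$ consecutive blocks of length at most $m$. For a block $J$, let $J_<$ and $J_>$ be the sets of earlier and later indices, and store $p^+_{J_<,\alpha}$ and $p^-_{J_>,\alpha}$. By Lemma~\ref{lem:shifts} and cumulative summation, this takes $\cO(n\log^2m)$ time and $\cO(n)$ storage. Given $x^*$, binary search finds a block $J$ with $x_j\le x^*$ on $J_<$ and $x_j\ge x^*$ on $J_>$. Then
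\[
\bk^T\alpha=e^{-cx^*}p^+_{J_<,\alpha}(x^*)+e^{cx^*}p^-_{J_>,\alpha}(x^*)+\sum_{j\in J}\alpha_jK(x^*-x_j),
\]
which costs $\cO(m\log^2m)$.

\emph{The exponents.} Let $1/2\le\beta<2\sqrt2-2$ and $\kappa=1/\beta$. Then $\kappa>(1+\sqrt2)/2$, so $1+\kappa+1/(4\kappa)<2\kappa$. Since $m\le s^\kappa$, Lemma~\ref{lem:mm}(2) multiplies an $s\times s$ matrix by an $s\times m$ matrix in $\cO(s^{2\kappa})=\cO(m^2)$ operations. So $\beta$ is feasible. The choices $\beta=0.8284$ and $\omega=2.251$ give the numerical bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:factor}]
\emph{The matrix $\bA$.} At the start of each step, $|X|=p+q+2\le2m$ and $(u,v)$ is a basis of $N_{p,q}(X)$. This holds initially. It is preserved because, by Theorem~\ref{thm:step}, the imposed condition cuts out exactly $N_{p,q}(X)$ for the updated $p,q,X$.

At the start of a step $i$ with $m+2\le i\le2m+1$, we have $X=\{x_1,\dots,x_{i-1}\}$, $p=m-1$ and $q=i-m-2$. For $i\ge2m+1$, we have $X=\{x_{i-2m},\dots,x_{i-1}\}$ and $p=q=m-1$. Comparing Theorem~\ref{thm:step} with \eqref{eq:columns} shows that $A^{(i)}$ is column $i-m$.

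The values $x_l^je^{\pm cx_l}$ needed in cases 1 and 2 have $l\le2m$ and $j<m$, and are tabulated in $\cO(m^2)$ operations. Each step then consists of a bounded number of inner products and linear combinations of vectors of length at most $2m+1$. It costs $\cO(m)$. This gives columns $2,\dots,n-m$. Column $1$ is a weighted divided difference, with entries
\[
e^{-cx_l}\prod_{j\le m+1,\ j\ne l}(x_l-x_j)^{-1},\qquad l\le m+1,
\]
and costs $\cO(m^2)$. The last $m$ columns are obtained from the first $m$ columns for the reflected design $-x_n<\dots<-x_1$. The total is $\cO(mn)$.

\emph{The matrix $\bPhi$.} To a vector $w$ on the design, associate the rational function
\[
F_w(\zeta)=\sum_x\frac{w(x)e^{cx}}{\zeta-x}.
\]
In \eqref{eq:step} we have $D(x)=(t-x)A(x)$ on $X\cup\{t\}$, and $\ip A{e^{cx}}=0$. Hence $F_D=(t-\zeta)F_A$. Let $\mathbf f_i=(F_u,F_v)^T$ at the start of step $i$. The vector $D$ is a combination of $u,v$, and the new $u,v$ are combinations of $u,v,A^{(i)}$. Therefore
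\begin{equation}\label{eq:transfer}
F_{A^{(i)}}=\frac{\rho_i\,\mathbf f_i}{\zeta-x_i},\qquad
\mathbf f_{i+1}=\frac{M_i(\zeta)\,\mathbf f_i}{\zeta-x_i}.
\end{equation}
Here $\rho_i$ is a constant row vector, and $M_i$ is a $2\times2$ matrix of polynomials of degree at most one. Both are known from step $i$.

Let $I=\{i_0,\dots,i_1\}$ be a run of at most $m$ steps with $i_0\ge m+2$, and let $b\in\R^I$. Put $W_I=\prod_{i\in I}(\zeta-x_i)$ and $M_I=M_{i_1}\cdots M_{i_0}$. Define a polynomial row vector $r_I$ recursively. For a single step, $r_{\{i\}}=b_i\rho_i$. If $I$ is split into an earlier half $I'$ and a later half $I''$, then
\[
r_I=W_{I''}\,r_{I'}+r_{I''}\,M_{I'}.
\]
By \eqref{eq:transfer} and induction, $\sum_{i\in I}b_iF_{A^{(i)}}=r_I\mathbf f_{i_0}/W_I$. The entries of $W_I,M_I,r_I$ have degree at most $|I|$, so the recursion costs $\cO(m\log^2m)$.

Let $X$ be the set at the start of step $i_0$, and write $\mathbf f_{i_0}=\mathbf g/\prod_{x\in X}(\zeta-x)$ using Lemma~\ref{lem:fft}. The disjoint union $Y=X\cup\{x_i:i\in I\}$ has at most $3m$ points. Put $W=\prod_{x\in Y}(\zeta-x)$. Taking residues gives
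\[
\sum_{i\in I}b_iA^{(i)}(x)=e^{-cx}\,\frac{(r_I\mathbf g)(x)}{W'(x)},\qquad x\in Y.
\]
Only the vectors $r$ depend on $b$. We have thus built, in $\cO(m\log^2m)$ operations, a linear program of length $\cO(m\log^2m)$ for the map $b\mapsto\sum_{i\in I}b_iA^{(i)}$. By Lemma~\ref{lem:transpose}, the map $f\mapsto(\ip{A^{(i)}}f)_{i\in I}$ on $\R^Y$ has the same cost.

Apply this map to $f=K(x-\cdot)$ for each $x\in Y$. In $\cO(m^2\log^2m)$ operations we obtain $\phi_{i-m}(x)$ for all $i\in I$ and $x\in Y$. These functions vanish at the other design points. There are $\cO(n/m)$ runs, so columns $2,\dots,n-m$ of $\bPhi$ cost $\cO(mn\log^2m)$. Column $1$ is computed directly from $\cO(m^2)$ values of $K$, and the last $m$ columns follow by reflection. The storage is $\cO(mn)$ throughout.
\end{proof}

\subsection{Results for the Supports}

The Fourier approach below, and the last paragraph of Part 1, follow \citet{CDT}. The converse statements rest on the following observation.

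\begin{lemma}\label{lem:generic}
Let $u_1,\dots,u_k$ be linearly independent real-analytic functions from $\R^d$ to $\C$. For almost every design of size $k$, the equations $\sum_jA_ju_r(a_j)=0$, $r=1,\dots,k$, force $A=0$.
\end{lemma}

\begin{proof}
By independence, the vectors $(u_1(a),\dots,u_k(a))$, $a\in\R^d$, span $\C^k$. Hence the analytic function $\det[u_r(a_j)]$ on $\R^{dk}$ is not identically zero. Its zero set is null.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
By Bochner's theorem, $K(x)=\int e^{-\ii\xi\cdot x}\mu(d\xi)$ for a symmetric probability measure $\mu$. The mass $\mu(\{\xi\})$ is the limit of the averages of $K(x)e^{\ii\xi\cdot x}$ over large cubes, so $\mu$ has no atoms. Suppose that $\phi=\sum_jA_jK(\cdot-a_j)$ has compact support, with $A\ne0$. Put
\[
\gamma(z)=\sum_jA_je^{\ii z\cdot a_j},\qquad
\hat\phi(z)=(2\pi)^{-d}\int\phi(x)e^{\ii z\cdot x}\,dx.
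\]
Both functions are entire of exponential type, and $\gamma\not\equiv0$. Uniqueness of Fourier transforms gives
\begin{equation}\label{eq:fourier}
\gamma(\xi)\,\mu(d\xi)=\hat\phi(\xi)\,d\xi.
\end{equation}

Let $d=1$. The real zeros of $\gamma$ are countable, and so have $\mu$-measure zero. Hence $\mu$ has the density $f=\hat\phi/\gamma$. This function is meromorphic on $\C$, and by the identity theorem it depends only on $K$. Let $\mathcal U$ be the span of the functions $x^le^{\ii zx}$, where $z$ is a pole of $f$ and $l$ is less than its order. The dimension of $\mathcal U$ is the number of poles, counted with multiplicity. Since $\gamma f$ is entire, $\gamma$ vanishes at each pole to at least its order. That is,
\begin{equation}\label{eq:annih}
\sum_jA_ju(a_j)=0\qquad\text{for all }u\in\mathcal U.
\end{equation}

\emph{Part 1.} Here $\dim\mathcal U=2m$. By \eqref{eq:annih} and Lemma~\ref{lem:generic}, almost every design of size at most $2m$ carries no KP.

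The density $f$ is real, even and integrable. Its poles are therefore non-real, and symmetric under $z\mapsto-z$ and $z\mapsto\bar z$. So $\mathcal U$ is invariant under translation, reflection and complex conjugation. By the residue theorem, $K=K_+$ on $[0,\infty)$ and $K=K_-$ on $(-\infty,0]$, with $K_\pm\in\mathcal U$. The exponents in $K_+$ have negative real part, and those in $K_-$ have positive real part.

By Lemma~\ref{lem:generic}, for almost every design of size $k=2m+1$, no non-zero solution of \eqref{eq:annih} has a zero entry. The solutions then form a line, spanned by a real vector $A$. For fixed $x$, the functions $a\mapsto K_\pm(x-a)$ lie in $\mathcal U$. Hence $\phi=\sum_jA_jK(\cdot-a_j)$ vanishes outside $[a_1,a_k]$.

Suppose that $\phi$ also vanishes on a subinterval of some $(a_\tau,a_{\tau+1})$. There it equals
\[
\sum_{j\le\tau}A_jK_+(x-a_j)+\sum_{j>\tau}A_jK_-(x-a_j).
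\]
The two sums have no exponent in common, so both vanish identically. It follows that $\sum_{j\le\tau}A_jK(\cdot-a_j)$ vanishes on $[a_\tau,\infty)$ and equals $\phi$ on $(-\infty,a_\tau]$. It therefore has compact support, and $(A_1,\dots,A_\tau,0,\dots,0)$ solves \eqref{eq:annih}. This is a contradiction. So the support of $\phi$ is $[a_1,a_k]$.

\emph{Part 2.} Suppose that the designs of size $k$ carrying a KP do not form a null set. We show that $f$ is rational. By \eqref{eq:annih} and Lemma~\ref{lem:generic}, $f$ has fewer than $k$ poles. So $Qf$ is entire for some non-zero polynomial $Q$. By Lemma~\ref{lem:entire}(1), $Qf=Q\hat\phi/\gamma$ is of exponential type.

Take any KP, and let $j$ be its first index with $A_j\ne0$. Then $\gamma(\ii y)\sim A_je^{-a_jy}$ as $y\to+\infty$, and Lemma~\ref{lem:entire}(3) gives
\[
\delta:=\limsup_{y\to+\infty}\ y^{-1}\log|f(\ii y)|=a_j-a_1.
\]
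The number $\delta$ depends only on $K$. If $\delta>0$, every design of size $k$ carrying a KP lies on one of the hyperplanes $a_j-a_1=\delta$, contrary to our assumption. So $\delta=0$, and every KP has $A_1\ne0$. By reflection, its last coefficient is also non-zero.

Fix one KP of size $k$. For some $y_0>0$ and all $z$ with $\operatorname{Im}z\ge y_0$,
\[
|\gamma(z)|\ge\tfrac12|A_1|e^{-a_1\operatorname{Im}z},\qquad
|\hat\phi(z)|\le Ce^{-a_1\operatorname{Im}z}.
\]
After enlarging $y_0$, the same estimates hold with $A_k,a_k$ for $\operatorname{Im}z\le-y_0$. Hence $f$ is bounded on $|\operatorname{Im}z|\ge y_0$. In the strip $|\operatorname{Im}z|\le y_0$, the function $Q(z)f(z)/(z+2\ii y_0)^{\deg Q}$ is holomorphic, grows at most exponentially, and is bounded on the boundary. By the Phragm\'en--Lindel\"of principle it is bounded in the strip. Thus $Qf$ has polynomial growth on $\C$. By Liouville's theorem it is a polynomial.

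\emph{Part 3.} Suppose that the designs of size $k$ having a non-zero compactly supported combination do not form a null set. Let $Z\subset\C^d$ be the common zero set of all the corresponding functions $\gamma$. The functions $e^{\ii z\cdot x}$, $z\in Z$, are linearly independent, so Lemma~\ref{lem:generic} gives $|Z|<k$.

For two such combinations, \eqref{eq:fourier} gives $\gamma_2\hat\phi_1=\gamma_1\hat\phi_2$ on $\R^d$, and hence on $\C^d$. The quotients $\hat\phi/\gamma$ therefore define a single holomorphic function $f$ on $\C^d\setminus Z$. As $d\ge2$ and $Z$ is finite, $f$ extends to an entire function by Hartogs' theorem. By \eqref{eq:fourier}, $\mu=f\,d\xi$ off $Z$. Since $\mu$ has no atoms, this holds on all of $\R^d$, and $f$ is integrable. Parts 1 and 2 of Lemma~\ref{lem:entire} now show that $K$ has compact support.
\end{proof}

\subsection{Algebraic Independence}

\begin{lemma}\label{lem:indep}
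Let $K$ be the Mat\'ern correlation \eqref{eq:matern}, where $\nu$ is not a half-integer. On any open box in $\R^N$ on which the coordinates are distinct, the $N(N-1)$ functions $K(x_i-x_j)$ and $K'(x_i-x_j)$, $i>j$, are algebraically independent over $\R(x_1,\dots,x_N)$.
\end{lemma}

\begin{proof}
\emph{One translate.} For $t>0$, $K$ solves
\begin{equation}\label{eq:ode}
tg''+(1-2\nu)g'-c^2tg=0.
\end{equation}
The solutions are the functions $t^\nu B(\ii ct)$, where $B$ solves Bessel's equation of order $\nu$. Let $Y(t)$ be a fundamental matrix of \eqref{eq:ode} with first column $(K,K')^T$, and let $H\subset\mathrm{GL}_2(\C)$ be the Galois group over $\C(t)$.

Consider the Picard--Vessiot field generated by $t^\nu$, the functions $B(\ii ct)$ and their derivatives. Its differential automorphisms multiply $t^\nu$ by scalars. By Lemma~\ref{lem:kolchin}, they induce every element of $\SL_2(\C)$ on the Bessel solutions. So $H$ contains a scalar multiple of each element of $\SL_2(\C)$. Commutators cancel the scalars and generate $\SL_2(\C)$. Hence $H\supset\SL_2(\C)$.

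By \citet[Section~10.34]{NIST}, one turn around the origin sends $z^\nu K_\nu(z)$ to
\[
z^\nu K_\nu(z)-2\pi\ii\,e^{2\pi\ii\nu}\cos(\pi\nu)\,z^\nu I_\nu(z),
\]
where $I_\nu$ is the modified Bessel function of the first kind. Since $\cos(\pi\nu)\ne0$, the monodromy matrix $M\in H$ is not scalar.

\emph{Several translates.} Let $a_1,\dots,a_r$ be distinct reals, and put $Y_j(x)=Y(x-a_j)$ for $x>\max_ja_j$. The entries of the $Y_j$ generate a Picard--Vessiot extension of $\C(x)$. Its Galois group $\mathcal G$ acts by $Y_j\mapsto Y_jg_j$. It is a subgroup of $H^r$ that projects onto each factor.

Let $\mathcal N_j$ consist of those $g\in H$ for which $(I,\dots,g,\dots,I)\in\mathcal G$, with $g$ in position $j$. It is normal in $H$, because the $j$th projection is onto. A loop that winds once around $a_j$, and around no other $a_l$, shows that $M\in\mathcal N_j$. So $\mathcal N_j\cap\SL_2(\C)$ contains $gMg^{-1}M^{-1}$ for all $g\in\SL_2(\C)$. These elements form an infinite set, as $M$ is not scalar. The only infinite normal subgroup of $\SL_2(\C)$ is the whole group. Therefore $\mathcal G\supset\SL_2(\C)^r$.

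Now let $\mathcal P$ be a polynomial such that $\mathcal P(x;Y_1e_1,\dots,Y_re_1)=0$ on an interval. Applying $\mathcal G$ gives
\[
\mathcal P(x;Y_1g_1e_1,\dots,Y_rg_re_1)=0\qquad\text{for all }g_1,\dots,g_r\in\SL_2(\C).
\]
For fixed $x$, the vectors $Y_j(x)g_je_1$ range independently over $\C^2\setminus\{0\}$. Hence $\mathcal P=0$. So the functions $K(x-a_j)$ and $K'(x-a_j)$ are algebraically independent over $\C(x)$.

\emph{All pairs.} Since $K$ is even and $K'$ is odd, we may relabel so that $x_1<\dots<x_N$ on the box. Given a polynomial relation, expand it in $x_N$, $K(x_N-x_j)$ and $K'(x_N-x_j)$, $j<N$. For each fixed $(x_1,\dots,x_{N-1})$, the previous step shows that all coefficients of this expansion vanish. By induction on $N$, they are zero polynomials.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Start with an open box of inputs on which the algorithm is correct and $x^*,x_1,\dots,x_n$ are distinct. Follow the tree from its root. At a sign test, the tested analytic function is either identically zero or has a constant non-zero sign on a smaller box. After finitely many such restrictions, all inputs in the box follow one path, and all values computed on that path are analytic. We work in the field of fractions of the analytic functions on this box.

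Let the calls on the path be $g_1(u_1),\dots,g_\ell(u_\ell)$. Let $\mathcal F=\R(x^*,x_1,\dots,x_n,\by)$. For $r\ge0$, let $\mathcal F_r$ be the field generated over $\mathcal F$ by
\[
g_l^{(j)}(u_l),\qquad 1\le l\le\ell,\quad 0\le j\le r.
\]
Every computed value lies in $\mathcal F_0$. For a partial derivative $\partial$ with respect to an input, the chain rule gives $\partial\bigl(g_l^{(j)}(u_l)\bigr)=g_l^{(j+1)}(u_l)\,\partial u_l$. Each $u_l$ is a rational function of the inputs and the earlier calls. Induction on $l$ therefore gives $\partial\mathcal F_0\subset\mathcal F_1$, and then $\partial\mathcal F_1\subset\mathcal F_2$. So all first and second derivatives of the output lie in $\mathcal F_2$, whose transcendence degree over $\mathcal F$ is at most $3\ell$. It suffices to show that this degree is at least $\binom n2$. Note that Lemma~\ref{lem:indep} gives independence over $\mathcal F$, since the functions in it do not involve $\by$.

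\emph{The log-likelihood.} Its Hessian with respect to $\by$ is $-\Sigma^{-1}$. So $\mathcal F_2$ contains the entries of $\Sigma^{-1}$, and hence those of $\Sigma$. By Lemma~\ref{lem:indep}, the $\binom n2$ entries below the diagonal of $\Sigma$ are algebraically independent over $\mathcal F$.

\emph{The posterior mean.} The output is $w^T\by$, where $\Sigma w=\bk$. So $\mathcal F_2$ contains all $w_l$ and $\partial w_l/\partial x_i$. For $i\ne j$, differentiate the $j$th equation of $\Sigma w=\bk$ with respect to $x_i$:
\begin{equation}\label{eq:diff}
K'(x_i-x_j)\,w_i+\sum_l\Sigma_{jl}\frac{\partial w_l}{\partial x_i}=0.
\end{equation}
By Lemma~\ref{lem:indep}, applied to $x^*,x_1,\dots,x_n$, the entries of $\bk$ are algebraically independent over the field generated by the entries of $\Sigma$. Each row of $\Sigma^{-1}$ is non-zero, so $w_i\not\equiv0$. By \eqref{eq:diff}, adjoining the $\binom n2$ functions $K(x_i-x_j)$ to $\mathcal F_2$ gives a field that also contains all $K'(x_i-x_j)$. By Lemma~\ref{lem:indep}, that field has transcendence degree at least $2\binom n2$ over $\mathcal F$. Hence $\mathcal F_2$ has degree at least $\binom n2$.

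\emph{The Gaussian correlation.} For the log-likelihood argument, we need the independence of the functions $e^{-c(x_i-x_j)^2}$, $i>j$. Distinct monomials in them have the form $e^{-q(x)}$ with distinct quadratic forms $q$, because the coefficient of $x_ix_j$ determines the corresponding exponent. A relation $\sum_qp_q(x)e^{-q(x)}=0$ with non-zero polynomials $p_q$ would extend analytically to $\R^n$. Choose $v\in\R^n$ such that the numbers $q(v)$ are distinct and all $p_q(v)\ne0$. Along $x=\tau v$ with $\tau\to\infty$, the term with the smallest $q(v)$ dominates the others. So no such relation exists.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Andersen and Chen(2020)]{AC}
M.~S. Andersen and T.~Chen. Smoothing splines and rank structured matrices: revisiting the spline kernel. \emph{SIAM J. Matrix Anal. Appl.}, 41, 2020.

\bibitem[Boas(1954)]{Boas}
R.~P. Boas. \emph{Entire Functions}. Academic Press, 1954.

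\bibitem[B\"urgisser et~al.(1997)]{BCS}
P.~B\"urgisser, M.~Clausen and M.~A. Shokrollahi. \emph{Algebraic Complexity Theory}. Springer, 1997.

\bibitem[Chen et~al.(2022)]{CDT}
H.~Chen, L.~Ding and R.~Tuo. Kernel packet: an exact and scalable algorithm for Gaussian process regression with Mat\'ern correlations. \emph{J. Mach. Learn. Res.}, 23, 2022. arXiv:2203.03116.

\bibitem[Ding et~al.(2024)]{DTZ}
L.~Ding, R.~Tuo and L.~Zou. Beyond state space representation: a general theory for kernel packets. arXiv:2402.04022.

\bibitem[Driscoll et~al.(1997)]{DHR}
J.~R. Driscoll, D.~M. Healy and D.~N. Rockmore. Fast discrete polynomial transforms with applications to data analysis for distance transitive graphs. \emph{SIAM J. Comput.}, 26, 1997.

\bibitem[Foreman-Mackey et~al.(2017)]{celerite}
D.~Foreman-Mackey, E.~Agol, S.~Ambikasaran and R.~Angus. Fast and scalable Gaussian process modeling with applications to astronomical time series. \emph{Astron. J.}, 154, 2017.

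\bibitem[von zur Gathen and Gerhard(2013)]{GG}
J.~von zur Gathen and J.~Gerhard. \emph{Modern Computer Algebra}, 3rd edition. Cambridge University Press, 2013.

\bibitem[Gesztesy and Makarov(2003)]{GM}
F.~Gesztesy and K.~A. Makarov. (Modified) Fredholm determinants for operators with matrix-valued semi-separable integral kernels revisited. \emph{Integral Equations Operator Theory}, 47, 2003.

\bibitem[Gohberg and Kaashoek(1984)]{GK}
I.~Gohberg and M.~A. Kaashoek. Time varying linear systems with boundary conditions and integral operators, I. \emph{Integral Equations Operator Theory}, 7, 1984.

\bibitem[Hairer et~al.(1985)]{HLS}
E.~Hairer, C.~Lubich and M.~Schlichte. Fast numerical solution of nonlinear Volterra convolution equations. \emph{SIAM J. Sci. Stat. Comput.}, 6, 1985.

\bibitem[Hartikainen and S\"arkk\"a(2010)]{HS}
J.~Hartikainen and S.~S\"arkk\"a. Kalman filtering and smoothing solutions to temporal Gaussian process regression models. In \emph{IEEE Workshop on Machine Learning for Signal Processing}, 2010.

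\bibitem[Katz(1990)]{Katz}
N.~M. Katz. \emph{Exponential Sums and Differential Equations}. Princeton University Press, 1990.

\bibitem[Kolchin(1968)]{Kolchin}
E.~R. Kolchin. Algebraic groups and algebraic dependence. \emph{Amer. J. Math.}, 90, 1968.

\bibitem[Malgrange(1956)]{Malgrange}
B.~Malgrange. Existence et approximation des solutions des \'equations aux d\'eriv\'ees partielles et des \'equations de convolution. \emph{Ann. Inst. Fourier}, 6, 1956.

\bibitem[M\"uhlbach(1973)]{Muhlbach}
G.~M\"uhlbach. A recurrence formula for generalized divided differences and some applications. \emph{J. Approx. Theory}, 9, 1973.

\bibitem[Nikol'skii(1975)]{Nikolskii}
S.~M. Nikol'skii. \emph{Approximation of Functions of Several Variables and Imbedding Theorems}. Springer, 1975.

\bibitem[Olver et~al.(2010)]{NIST}
F.~W.~J. Olver, D.~W. Lozier, R.~F. Boisvert and C.~W. Clark, editors. \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press, 2010.

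\bibitem[OpenAI(2026)]{OpenAI}
OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

\bibitem[Paltorp et~al.(2026)]{Paltorp}
M.~Paltorp, L.~Caglio, T.~Chen, E.~Katsanos and M.~S. Andersen. On the sequentially semiseparable structure of SDE-induced kernels and efficient algorithms for kernel-based estimation problems. arXiv:2610.05856.

\bibitem[Pernet and Storjohann(2018)]{PS}
C.~Pernet and A.~Storjohann. Time and space efficient generators for quasiseparable matrices. \emph{J. Symbolic Comput.}, 85, 2018. arXiv:1701.00396.

\bibitem[van der Put and Singer(2003)]{vdPS}
M.~van der Put and M.~F. Singer. \emph{Galois Theory of Linear Differential Equations}. Springer, 2003.

\bibitem[Strassen(1969)]{Strassen}
V.~Strassen. Gaussian elimination is not optimal. \emph{Numer. Math.}, 13, 1969.

\bibitem[Unser(2005)]{Unser}
M.~Unser. Cardinal exponential splines: Part II---think analog, act digital. \emph{IEEE Trans. Signal Process.}, 53, 2005.

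\bibitem[Uzna\'nski(2026)]{Uzn}
P.~Uzna\'nski. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494.

\bibitem[Van Barel and Bultheel(1990)]{VBB}
M.~Van Barel and A.~Bultheel. A new approach to the rational interpolation problem. \emph{J. Comput. Appl. Math.}, 32, 1990.

\end{thebibliography}
\end{document}
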